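# Optimal number of bitangent computations for convex envelopes of piecewise convex univariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex envelope of a univariate function with $N$ convex pieces is usually assembled by a Graham scan, which computes up to $2N-3$ bitangents. For deterministic algorithms that see the pieces only through bitangent computations and return the exact envelope, the optimal worst-case number is shown to be exactly $\lceil 3N/2\rceil-2$. It is attained by a new algorithm that has linear overhead and never uses more bitangents than the scan. The lower bound already holds for piecewise αBB underestimators of $\mathcal C^\infty$ functions on a uniform grid, even if evaluations and tangents of single pieces are available at the same cost. Error-free randomized algorithms have worst-case expected cost at least $(5N-6)/4$. When the envelope contains at most a given constant number of bitangents, $N+o(N)$ computations suffice, and deterministic algorithms need $N-1$.

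**Keywords** Global optimization · Convex envelopes · αBB · Graham scan · Query complexity

## 1 Introduction

Deterministic global optimization methods construct convex underestimators throughout a branch and bound tree, so the cost of an underestimator matters along with its tightness. For general $\mathcal C^2$ functions, a standard construction is αBB (Maranas and Floudas 1994). It improves as the domain shrinks, which led Meyer and Floudas (2005) to apply it piecewise. For a univariate function $f$ and a grid $x^0<\dots<x^N$, the pieces are

$$P_i(x)=f(x)-\alpha^i(x-x^{i-1})(x^i-x),\qquad \alpha^i\ge\max\Big\{0,-\tfrac12\min_{[x^{i-1},x^i]}f''\Big\}.\tag{1}$$

Gounaris and Floudas (2008) proposed taking the convex envelope of these pieces. Their "inner" algorithm finds the line that supports two given pieces, which may require solving a nonlinear system. We call this line a bitangent, or *bridge*. Their "outer" algorithm chooses the pairs of pieces by the scan of Graham (1972). If the envelope contains $K$ bridges, the scan accepts $N-1$ lines and rejects $N-1-K$. It therefore calls the inner algorithm exactly $2N-2-K$ times. All the nonlinear work of the convexification lies in these calls, and we ask how many are needed.

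Hulls of curved objects were also studied by Schäffer and Van Wyk (1987), Dobkin and Souvaine (1990) and Nielsen and Yvinec (1998), with running times given up to constant factors. The recent continuous Graham scan of Li et al. (2026), designed for polynomials, again makes $2N-3$ calls in the worst case. We know of no smaller worst-case count, and of no lower bound beyond the size of the output. Table 1 summarizes our deterministic results.

**Table 1** Worst-case number of calls needed to compute the exact envelope deterministically

| Inputs | Scan | Upper bound | Lower bound |
|---|---|---|---|
| All | $2N-3$ | $\lceil 3N/2\rceil-2$ | equal to the upper bound |
| $K\ge K_0$ | $2N-2-K_0$ | $\min\{2N-2-K_0,\lceil 3N/2\rceil-2\}$ | equal to the upper bound |
| $K\le K_0$, with $K_0$ given | $2N-3$ | $N+O((K_0^2N)^{2/3}\log N)$ | $N-1$ |

Thus the scan is worst-case optimal on the inputs with $K\ge K_0$ precisely when $K_0\ge(N-1)/2$. For bounded $K$, its cost can be asymptotically halved, and no more.

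The scan compares only slopes. The saving comes from also using intercepts, which can show, without a further call, that a bridge supports every piece. Several ingredients have precedents. The initial pairing recalls Pohl (1972), who obtained the same number $\lceil3N/2\rceil-2$ for finding the minimum and maximum of a list. Discarding one member of a pair is the pruning step of Megiddo (1983) and of Kirkpatrick and Seidel (1986). Comparing two supporting lines on a separating vertical is due to Overmars and van Leeuwen (1981). Lemma 3 extends that comparison to many lines, by a gluing similar to that of Meyer and Floudas (2005).

## 2 Theoretical results

Let $N\ge2$, and let $P_i$ be continuous and convex on $D_i=[a_i,b_i]$, where $b_i\le a_{i+1}$. The line of slope $s$ that supports $P_i$ from below has intercept

$$m_i(s)=\min_{x\in D_i}\{P_i(x)-sx\}.$$

For $i<j$ and $b_i\le\beta\le a_j$, the definition shows that

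$$m_i(s)+\beta s\ \text{ is nondecreasing},\qquad m_j(s)+\beta s\ \text{ is nonincreasing}.\tag{2}$$

Hence $m_i-m_j$ is nondecreasing, and its zeros are the slopes of the bridges of $P_i$ and $P_j$. We assume that each pair has exactly one bridge $T_{ij}$, with slope $s_{ij}$. Then

$$m_i(s)-m_j(s)\ \text{ has the sign of }\ s-s_{ij}.\tag{3}$$

The assumption holds for disjoint intervals and for the pieces of Eq. 1. In both cases $m_i-m_j\to\pm\infty$ as $s\to\pm\infty$. By Eq. 2, two zeros would require a common endpoint $\beta$ with $P_i'(\beta)<P_j'(\beta)$, whereas Eq. 1 gives $P_i'(\beta)\ge f'(\beta)\ge P_j'(\beta)$.

Put $m=\min_i m_i$, so that the convex envelope is $\sup_s\{sx+m(s)\}$. Piece $i$ is *essential* if, for some $s$, it is the only piece with $m_i(s)=m(s)$. Pieces $1$ and $N$ are always essential. The required *output* is the list of the $K+1$ essential pieces and the $K$ bridges between consecutive ones.

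A *call* $\mathrm{INNER}(i,j)$ returns $T_{ij}$ and a contact point on each of the two pieces. Our algorithms know the intervals and learn about the pieces only through calls. They rest on three lemmas.

**Lemma 1** *Let $L$ be an increasing list that contains all essential pieces. Then $\min_{i\in L}m_i=m$. If the bridges between consecutive members of $L$ have strictly increasing slopes, then $L$ and these bridges form the output, and each of these bridges underestimates every piece.*

*Proof* By Eq. 3, the minimizer is unique, and hence essential, for all but finitely many $s$. Continuity gives the first claim. For $s$ between two successive slopes, Eq. 3 shows that the values $m_i(s)$ decrease along $L$ up to the piece shared by the two bridges, and increase afterwards. That piece attains $m$ on an interval, so it is essential. By continuity, each bridge has the form $sx+m(s)$. □

**Lemma 2** *The following tests are valid.*

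*(a) If $i<j<l$ and $s_{ij}\ge s_{jl}$, then $j$ is inessential.*

*(b) Let $i<j<k<l$ and $s_{ij}\ge s_{kl}$. If $T_{ij}(b_j)\ge T_{kl}(b_j)$, then $j$ is inessential. Otherwise $k$ is inessential.*

*(c) Let $i<j$, and let $P_k(z)\le T_{ij}(z)$ for some $z\in D_k$. If $k<i$, then $i$ is inessential. If $k>j$, then $j$ is inessential.*

*Proof* (a) We have $m_i\le m_j$ for $s\le s_{ij}$, and $m_l\le m_j$ for $s\ge s_{jl}$.

(b) Put $\beta=b_j$. In the first case, $m_i\le m_j$ for $s\le s_{ij}$. For $s\ge s_{ij}\ge s_{kl}$, Eq. 2 gives

$$m_j(s)+\beta s\ge T_{ij}(\beta)\ge T_{kl}(\beta)\ge m_k(s)+\beta s.$$

In the second case, $m_l\le m_k$ for $s\ge s_{kl}$, and for $s\le s_{kl}$ all three displayed inequalities are reversed.

(c) If $k<i$, then $m_k(s_{ij})\le m_i(s_{ij})$. So $s_{ki}\ge s_{ij}$, and (a) applies. The other case is symmetric. □

**Lemma 3** *Let $T_1,\dots,T_r$ be lines with increasing slopes, and let $-\infty=\beta_0<\beta_1\le\dots\le\beta_{r-1}<\beta_r=\infty$. Define offsets by*

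$$h_1=0,\qquad h_{\nu+1}=h_\nu+T_{\nu+1}(\beta_\nu)-T_\nu(\beta_\nu).\tag{4}$$

*If $h_\mu\le h_\nu$, then $T_\mu\le T_\nu$ on $[\beta_{\nu-1},\beta_\nu]$.*

*Proof* The lines $T_\nu-h_\nu$ and $T_{\nu+1}-h_{\nu+1}$ cross at $\beta_\nu$. Since the slopes increase, $T_\nu-h_\nu$ is the highest of all the shifted lines on $[\beta_{\nu-1},\beta_\nu]$. There, $T_\mu\le T_\nu+h_\mu-h_\nu\le T_\nu$. □

### 2.1 Pairing algorithm

The algorithm keeps a list of pieces, initially $1,\dots,N$. Two neighbors in the list form a *link*. A link is *unknown* until its bridge is computed, and *known* afterwards. A known link may later be *certified*, and the list is then cut there. The resulting parts are called *runs*.

Within a run, a *chain* is a maximal sequence of adjacent known links. A piece is *bare* if it belongs to no known link of its run.

First call $\mathrm{INNER}(2k-1,2k)$ for $k=1,\dots,\lfloor N/2\rfloor$. Then, while some run has at least two pieces, apply to it the first applicable rule.

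- **R1 (attach).** If a piece is bare, call INNER on it and a neighbor in the run.
- **R2 (delete).** Suppose that successive known links $(i,j)$ and $(k,l)$, with $j\le k$, satisfy $s_{ij}\ge s_{kl}$. If $j=k$, delete $j$ and call $\mathrm{INNER}(i,l)$. If $j<k$, delete the piece identified by Lemma 2(b), and leave the new link unknown.
- **R3 (certify).** Let $T_1,\dots,T_r$ be the bridges of the known links. If links $\nu$ and $\nu+1$ share a piece, let $\beta_\nu$ be the abscissa where their bridges cross. Otherwise let $\beta_\nu=b_j$, where $j$ is the right piece of link $\nu$. The offsets of Eq. 4 are then constant along each chain. Certify all links of one chain with least offset.

At the end, drop every piece that lies between two identical lines, and return the list with its bridges.

*Illustrative example*

Let $P_i(x)=(x-i)^2+y_i$ on $[i-\frac12,i+\frac12]$, with $y=(0,\,0.2,\,0.3,\,0,\,0.1,\,0.7)$. Then $s_{ij}=(y_j-y_i)/(j-i)$. The initial calls give $s_{12}=0.2$, $s_{34}=-0.3$ and $s_{56}=0.6$.

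Since $T_{12}(2.5)=0.29<0.4275=T_{34}(2.5)$, rule R2 deletes piece 3. Rule R1 computes $s_{24}=-0.1$, after which R2 deletes piece 2 and computes $T_{14}=0$. The offsets of $T_{14}$ and $T_{56}$ are $0$ and $-0.29$, so $T_{56}$ is certified. One more call gives $T_{45}$, and R3 certifies the remaining chain. The algorithm makes six calls, and the scan makes seven.

### 2.2 Block algorithm

The second algorithm takes an integer parameter $K_0$ with $1\le K_0<N$. Split the indices into $M=\lceil(K_0^2N)^{1/3}\rceil$ consecutive blocks of size at most $B=\lceil N/M\rceil$. Each block has a *pool*, which initially holds all its pieces. Pooled pieces of the same block are matched in disjoint pairs.

The algorithm also keeps a growing set $S$ of *stored* pieces, together with the output for the subfamily $S$. To store a new piece, insert it in this output list and compute the bridges to its neighbors. Then delete from the list by Lemma 2(a) as long as possible, computing each new bridge. By Lemma 1 this restores the output. The total cost is at most three calls per stored piece.

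The following round is repeated, stopping as soon as all pools are empty. The output for $S$ is then returned.

1. Apply two operations until neither is possible.
   - If a pool has two unmatched pieces, match them and compute their bridge.
   - If a contact point of a pair lies on or below the bridge of a pair in another block, discard one member of the latter pair by Lemma 2(c). Its partner becomes unmatched.

   Then move each remaining unmatched piece from its pool to $S$.
2. Store one pair from each nonempty pool, leaving it in the pool as well. Suppose that, for some nonempty pool, the bridge of every pair passes on or above a contact point of the output for $S$ on a piece outside that block. Then discard half of this pool by Lemma 2(c), and end the round.
3. Otherwise, for each block $G$ with a nonempty pool, let $\psi_G$ be the pointwise minimum of the bridges of its pairs. Let $\Gamma_G$ be the line that agrees with $\psi_G$ at the two ends of the interval spanned by $G$. Compute the offsets of these lines, using the right ends of the blocks as the $\beta_\nu$. Move the $3K_0+2$ pools of least offset into $S$, or all pools if there are fewer.

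## 3 Cost of proposed algorithms

**Theorem 1** *The pairing algorithm returns the output after at most*

$$\min\{\,2N-2-K,\ \lceil3N/2\rceil-2\,\}$$

*calls. It can be implemented with $O(N)$ further operations.*

*Proof* We first prove correctness. By Lemma 2, R2 deletes only inessential pieces. It never deletes an end of a run, so certified links persist. We claim that every certified bridge underestimates all pieces.

When R3 applies, the slopes increase and no piece is bare. Two lines of different slopes that support the same piece cross within its interval. Hence the interval of each piece in the run is covered by the intervals $[\beta_{\nu-1},\beta_\nu]$ of the known links that contain it. By Lemma 3, a bridge $T_{ij}$ of least offset underestimates the whole run.

Let $p$ be the first piece of the run. If $p>1$, it is preceded by a certified link, of slope $t$ say, and $m_p(t)=m(t)$ by induction. Since $m_j(s_{ij})\le m_p(s_{ij})$, Eq. 3 gives $t\le s_{pj}\le s_{ij}$. For $k<p$, the nondecreasing function $m_k-m_p$ is nonnegative at $t$, and hence at $s_{ij}$. Thus $T_{ij}$ underestimates all pieces to the left of the run. The right side is symmetric, and deleted pieces are covered by Lemma 1. This proves the claim.

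By the claim and Eq. 3, the final slopes are nondecreasing, and equal slopes belong to identical lines. Lemmas 2(a) and 1 show that the returned list is the output.

We next count the calls. For a run with $n$ pieces, of which $\sigma$ are bare, consider the number $n-2+\sigma$. It is nonnegative, because a run of one piece has $\sigma=1$. Let $\Phi$ be its sum over all runs. After the initial calls, $\Phi=N-2+(N\bmod2)$. The rules act as follows.

- R1 makes one call and lowers $\Phi$ by at least one.
- R2 with $j=k$ makes one call, removes a piece and creates no bare piece. It lowers $\Phi$ by one.
- R2 with $j<k$ makes no call, removes a piece and creates at most one bare piece. It does not raise $\Phi$.
- R3, applied to a chain of $c\ge1$ links, makes no call. It adds $c$ runs and $c+1$ bare pieces, so it changes $\Phi$ by $1-c\le0$.

The number of calls is therefore at most

$$\lfloor N/2\rfloor+N-2+(N\bmod 2)=\lceil3N/2\rceil-2.$$

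Each rule makes a call, deletes a piece or certifies a link, so the algorithm stops after $O(N)$ steps.

The number of unknown links falls from $N-1$ to zero. It drops by one at each initial call and at each use of R1, and it is unchanged by R2 and R3. Every other call accompanies a deletion, and there are at most $N-1-K$ deletions. This gives the bound $2N-2-K$.

It remains to bound the overhead. Rules R1 and R2 change only a few adjacent links, so a work list implements them in constant amortized time. At the first use of R3, store the offsets of the chains in an array. After linear preprocessing, the position of the minimum in any subarray can be found in constant time (Bender and Farach-Colton 2000).

In a run produced by R3, only the piece at the cut end is bare, and the slopes still increase. Let R1 choose the neighbor toward that end whenever there is one. Then R1 and R2 act only in the chain at that end, or across the unknown link next to it, and any new bare piece joins that chain.

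By induction, whenever R3 applies, all unknown links of the run except the first and last have the same adjacent bridges as when the array was stored. The offsets of the interior chains thus form a stored subarray, up to a common constant. One range minimum and a comparison with the two end chains implement R3. □

**Theorem 2** *The block algorithm is correct on every input. If $K\le K_0$, it makes at most $N+O((K_0^2N)^{2/3}\log N)$ calls.*

*Proof* Every round shrinks a pool, and only inessential pieces are discarded. So $S$ eventually contains all essential pieces, and Lemma 1 gives correctness.

After Step 1, let $T$ and $R$ be bridges of pairs in different blocks, with $T$ on the left. Then $T>R$ at the contact points of $T$, and $R>T$ at those of $R$. Hence

$$\operatorname{slope}(T)<\operatorname{slope}(R),\qquad R<T\ \text{ on every interval }D_v\text{ to the left of the block of }T.\tag{5}$$

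The function $\psi_G$ is concave. Thus $\Gamma_G\le\psi_G$ on the span of $G$, and $\Gamma_G\ge\psi_G$ outside the interior of that span. In particular, $\Gamma_G$ underestimates the pooled pieces of $G$. Its slope lies between the extreme slopes of the pairs of $G$, so Lemma 3 applies in Step 3.

Suppose that $K\le K_0$. We claim that whenever Step 3 selects $3K_0+2$ pools, one of them holds an essential piece. Assume the contrary.

At least $2K_0+1$ selected blocks contain no essential index, pooled or not. Three of them, $G_1<G_2<G_3$, therefore lie between the same consecutive essential pieces $v<v'$. Let $R$ be the bridge of the pair of $G_2$ stored in this round. We treat the case $s_{vv'}\ge\operatorname{slope}(R)$. The other case is symmetric, using $v'$ and $G_3$.

Let $T'$ be any line that underestimates this pair and has slope at least that of $R$. Then $T'\le R$ to the left of the pair, so Eq. 5 gives

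$$T'<\psi_{G_1}\quad\text{on }D_v.\tag{6}$$

Take $T'=T_{vv'}$. At its contact point $z\in D_v$ we obtain $P_v(z)<\psi_{G_1}(z)\le\Gamma_{G_1}(z)$. If $v$ were pooled, its pool would be unselected, and Lemma 3 would give $\Gamma_{G_1}\le P_v$. Hence $v$ is not pooled, and so $v\in S$.

Now $v$ is essential within $S$, and $S$ has pieces to its right. Let $T_{vu}$ be the bridge leaving $v$ to the right in the output for $S$. Since $m_v(s_{vv'})\le m_u(s_{vv'})$, we have $s_{vu}\ge s_{vv'}$. So Eq. 6 also holds for $T'=T_{vu}$. Its contact point on $P_v$ lies below the bridges of all pairs of $G_1$, and the round would have ended in Step 2. This contradiction proves the claim.

Step 3 is therefore executed at most $K_0+2$ times. Step 2 halves each pool at most $\log_2B$ times, so there are at most $M\log_2B+K_0+3$ rounds. Steps 1 and 2 store at most $3M$ pieces per round. Since $K_0\le M\le N$,

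$$|S|\le3M(M\log_2B+K_0+3)+(K_0+2)(3K_0+2)B=O\big((K_0^2N)^{2/3}\log N\big).$$

A pair is dissolved only when one of its members leaves the pool permanently. Matching therefore takes at most $N$ calls, and the total is at most $N+3|S|$. □

## 4 Tightness of the bounds

For the lower bounds we give the algorithm more power. A *probe* of $P_i$ returns a point of $D_i$, with the value and all derivatives of $P_i$ there. The algorithm may prescribe the point itself. It may instead ask for the contact point of the supporting line with a prescribed slope, or of the supporting line through a prescribed point $(x_0,y_0)$ with $x_0\notin D_i$. The last two options correspond to the scalar equations solved within the inner algorithm of Gounaris and Floudas (2008).

A *query* is a call or a probe. A point is *exposed* if some query has returned it.

We also restrict the inputs. Let $D_i=[i-1,i]$ and $u_i=i-\frac12$. Fix a smooth 1-periodic function $w$ that vanishes at distance at least $\frac18$ from the integers, with $\min w''=-2$ attained only at isolated points. A periodic copy of the standard bump function, suitably scaled, has these properties.

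A smooth function $g$ is *admissible* if $g''>-2$ and $g$ vanishes within $\frac18$ of the integers. For $f=\frac14+w+g$, the smallest parameter allowed in Eq. 1 is $\alpha^i=1$ for every $i$. The corresponding *admissible input* consists of the strictly convex pieces

$$P_i(x)=(x-u_i)^2+w(x)+g(x).$$

All admissible inputs have the same $\alpha^i$ and agree near the grid points, so this information may be supplied free of charge. Algorithms need only be correct on admissible inputs.

**Lemma 4** *An admissible change of $g$ that vanishes near all exposed points changes none of the answers given so far. Consequently, a correct deterministic algorithm exposes every point $\xi$ with $|\xi-u_i|\le\frac14$ at which $P_i$ touches an output line.*

*Proof* A line that supports a convex piece locally supports it globally. Each old answer thus remains valid, and answers are unique.

If $\xi$ is not exposed, subtract from $g$ a small bump that is positive at $\xi$ and vanishes near the exposed points. The algorithm returns the same line, which no longer underestimates $P_i$. □

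**Theorem 3** *Let $1\le K_0\le N-1$. Every correct deterministic algorithm makes at least*

$$\min\{\,2N-2-K_0,\ \lceil3N/2\rceil-2\,\}$$

*queries on some admissible input with $K\ge K_0$.*

*Proof* Put $d=\min\{N-1-K_0,\lfloor(N-1)/2\rfloor\}$. The stated bound equals $N-1+d$. We construct $d$ independent triples of pieces, each of which forces three queries.

Divide the path $1,\dots,N$ into *stretches*: the $d$ triples $(2k-1,2k,2k+1)$, followed by $N-1-2d$ pairs $(i,i+1)$. Give the stretches strictly increasing slopes $\sigma_k\in[-\frac14,\frac14]$. Put $y_1=0$, and let $y_{i+1}-y_i$ be the slope of the stretch containing $i$ and $i+1$.

If the $\sigma_k$ are small enough, there is an admissible $g_0$ that equals $y_i$ on $|x-u_i|\le\frac14$ for each $i$. For this input and $|s|\le\frac12$, the supporting line of slope $s$ touches $P_i$ at $u_i+s/2$. Hence

$$m_i(s)=y_i-su_i-\frac{s^2}{4},\qquad s_{ij}=\frac{y_j-y_i}{j-i}.$$

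The points $(i,y_i)$ lie on a convex polygonal line whose edges are the stretches. So $s_{ij}\ne\sigma_k$ whenever exactly one of $i,j$ belongs to stretch $k$.

For each triple $k$ and each piece $i$ in it, choose an open *window* $W_{k,i}$ centered at $u_i+\sigma_k/2$, of radius at most $\frac18$. Make the windows so small that they are disjoint and contain no contact point of any bridge whose two pieces are not in a common triple. Let $\chi_{k,i}$ be smooth, compactly supported in $W_{k,i}$, and equal to one near its center. Consider

$$g=g_0+\sum_{k,i}\delta_{k,i}\chi_{k,i},\qquad|\delta_{k,i}|\le\delta.\tag{7}$$

For small $\delta>0$, all these functions are admissible. Bridges between pieces that are not in a common triple are unchanged. Within triple $k$, the contact points lie in the windows, and

$$s_{ij}=\sigma_k+\frac{\delta_{k,j}-\delta_{k,i}}{j-i}.$$

Write the triple as $(p,q,r)$ and omit $k$ from its parameters. For small $\delta$, Lemmas 1 and 2(a) show that the ends of all stretches are essential, so $K\ge N-1-d\ge K_0$. They also show that

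$$q\text{ is essential}\iff 2\delta_q<\delta_p+\delta_r.\tag{8}$$

Charge a query to triple $k$ if it is a call on two of its pieces, or a probe that lands in one of its windows. Whether a probe lands in a given window is independent of the parameters, because the tangents at the ends of the window are fixed.

A charged query depends only on the parameters of its own triple, and only on those of the one or two pieces involved. An uncharged query depends on no parameter and exposes no point in a window.

Let $E$ be the event that the first two queries charged to the triple are the calls $(p,q)$ and $(q,r)$, in either order. Provided that $2\delta_q\ne\delta_p+\delta_r$, the three bridges have distinct slopes, and Lemma 4 has two consequences.

- **(i)** If $q$ is essential, the four contact points of $T_{pq}$ and $T_{qr}$ must be exposed. The call $(p,r)$ exposes none of them, and a probe exposes at most one. So at least two queries are charged, and at least three unless $E$ occurs.
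- **(ii)** If $q$ is inessential and $E$ occurs, the first two queries expose neither contact point of $T_{pr}$. So at least three queries are charged.

The adversary now fixes the parameters as they are needed. If the first charged query is the call $(p,q)$ or $(q,r)$, it sets the two parameters involved to zero. At the second charged query, it sets the third parameter to $-\delta$ if $E$ occurs, and to $+\delta$ otherwise. If the first charged query is of any other kind, it sets $(\delta_p,\delta_q,\delta_r)=(0,-\delta,0)$. Parameters still unset at termination are chosen to make $q$ essential.

All answers are consistent with the resulting input. By Eq. 8, $q$ is inessential exactly when $E$ occurs. So each triple is charged at least three queries.

Finally, each of the $N-1-2d$ remaining stretches has an output bridge whose contact points lie outside the windows. Uncharged queries must expose these points. No query serves two such bridges, because their slopes differ. The total is at least $3d+(N-1-2d)=N-1+d$. □

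On the inputs of Eq. 7, every bridge is tangent to both pieces at interior points. Every call is thus of the kind for which the inner algorithm solves its coupled system.

**Theorem 4** *Every probability distribution over correct deterministic algorithms has worst-case expected number of queries, on admissible inputs, at least*

$$N-1+\tfrac12\lfloor(N-1)/2\rfloor\ \ge\ (5N-6)/4.$$

*Proof* Use Eq. 7 with $d=\lfloor(N-1)/2\rfloor$. As in Yao (1977), it suffices to bound the average cost of a deterministic algorithm on a random input.

Fix $0<\eta<\delta/4$. Independently for each triple, draw $\delta_p$ and $\delta_r$ independently and uniformly from $[-\delta/2,\delta/2]$. Put $\delta_q=(\delta_p+\delta_r)/2+\tau\eta$, where $\tau$ is an independent fair sign. Then $q$ is essential exactly when $\tau=-1$.

Each triple is charged at least two queries. For $\tau=-1$ this is (i). For $\tau=1$, Lemma 4 shows that a single charged query would have to be the call $(p,r)$. The algorithm would then behave identically for $\tau=-1$, contradicting (i).

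Fix the parameters of all other triples. The first query charged to this triple is then determined, so $E$ depends on at most two specified coordinates of $(\delta_p,\delta_q,\delta_r)$. The law of $(\delta_p,\delta_r)$ does not depend on $\tau$. Given $\tau$ and one of $\delta_p,\delta_r$, the variable $\delta_q$ is uniform on an interval of length $\delta/2$, and changing $\tau$ shifts this interval by $2\eta$. Hence

$$|\Pr(E\mid\tau=1)-\Pr(E\mid\tau=-1)|\le4\eta/\delta.$$

By (i) and (ii), a third query is charged with probability at least $\frac12-2\eta/\delta$. Sum over the triples, add the $N-1-2d$ uncharged queries, and let $\eta\to0$. □

**Theorem 5** *Every correct deterministic algorithm makes at least $N-1$ queries on some admissible input with $K=1$.*

*Proof* Start from $g=0$, so that the zero line touches each $P_i$ at $u_i$. To *raise* piece $i$, add a small nonnegative bump that is positive at $u_i$ and vanishes near all exposed points. This is possible as long as $u_i$ is unexposed. It makes $P_i$ positive, and by Lemma 4 it preserves earlier answers.

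Before answering a query that involves an unraised piece among $2,\dots,N-1$, the adversary raises one such piece. That query cannot expose $u_j$ for an unraised $j$: the only line supporting $P_j$ there is the zero line, and it misses the raised piece. Other queries do not involve unraised interior pieces. So the centers of these pieces remain unexposed, and the strategy can always be continued.

The final input has $K=1$, and its bridge is the zero line. By Lemma 4, all interior pieces must have been raised, which takes $N-2$ queries. The point $u_1$ must also be exposed, and this takes a query that raises no piece. □

## 5 Conclusions

The convexification step of Gounaris and Floudas (2008) needs exactly $\lceil3N/2\rceil-2$ calls to the inner algorithm in the deterministic worst case. The pairing algorithm can replace their outer algorithm without changing the underestimator or increasing the number of calls on any input. Without knowing $K_0$, it is worst-case optimal on every class $K\ge K_0$. It applies equally to the disjoint convex intervals used by Li et al. (2026).

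These are results about query counts, and we have not measured running times. The lower bounds require exact output and black-box access, and they price a probe like a call. If probes were free, $N-1$ calls would suffice, because the scan could test each stacked line by a probe before computing a bridge.

Two questions remain open. The optimal leading constant for randomized algorithms lies between $5/4$ and $3/2$. Theorem 2 gives $N+o(N)$ calls when $K_0=o(N^{1/4}/\log N)$, and we do not know whether this extends to all $K_0=o(N)$.
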